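\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{An Arrival Theorem for Unit-Service Networks with Markov Routing, with Connections to Data Collection and Repeated Balls-into-Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider single-class discrete-time queueing networks in which every non-empty node forwards one packet per slot and routing is Markovian. The Data Collection Process and repeated balls-into-bins are examples. Such networks do not in general have a product-form stationary distribution. We prove that the classical arrival theorem nevertheless holds exactly, once simultaneous transmissions are ordered by a round-robin rule. In a stable open network, a packet in transit sees the stationary distribution. In an irreducible closed network with a self-loop at every node, it sees the stationary distribution with one packet fewer.

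It follows that in a stable open network of any size and shape, a queue with load $\eta$ holds $k$ or more packets with stationary probability at most $\eta^k$. This bound is sharp. For repeated balls-into-bins with $m\ge n$ balls on any connected regular graph with $n\ge3$ vertices, we deduce that after a polynomial burn-in from any start, the maximum load stays $O(\frac mn\log n)$ for $\mathrm{poly}(n)$ slots with high probability. For $m=n$ this is the bound conjectured by Becchetti et al., though we do not cover the burn-in period itself. We also prove a Chernoff bound for the stationary occupancy counts of stable open networks, which are used to solve Laplacian systems.
\end{abstract}

\section{Introduction}

We study networks in which time is slotted and, in each slot, every non-empty node sends one packet to a randomly chosen next node. Gillani, Bagchi and Vyavahare~\cite{GBV} introduced an open network of this kind, the \emph{Data Collection Process}, in which packets walk on a weighted graph until they reach a sink. They showed that it is ergodic below a critical data rate, and that the probabilities $\eta(v)$ of the queues being non-empty then solve a Laplacian system. This is the basis of a distributed Laplacian solver~\cite{GB}. The closed version is the \emph{repeated balls-into-bins} process of Becchetti et al.~\cite{BCNPP}.

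The Laplacian system tells us how often a queue is non-empty, but not how long it is. With exponential service times the answer is classical. The stationary queues are independent and geometric~\cite{Jackson}, and the \emph{arrival theorem} says that a packet moving between two nodes sees the other packets in equilibrium~\cite{LR,SM}. The standard proofs of that theorem rest on the product form, as do its discrete-time versions for lines and cycles of Bernoulli servers~\cite{Daduna}. With unit service times on a general graph there is no product form.

The closest general results for constant service times are comparisons of the total population. Stamoulis and Tsitsiklis~\cite{ST} bounded the mean delay in layered networks by that of a product-form network, and Harchol-Balter and Wolfe~\cite{HW} did so for arbitrary Markov routing. Mitzenmacher~\cite{Mitz} obtained convex comparisons of delays on rooted trees. A bound on the total population does not stop the packets from gathering at one node. Exponential tail bounds are known for generalized Jackson networks~\cite{GZ,Puh}, with constants that depend on the whole network.

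The same difficulty appears in the closed model. With $n$ balls on the complete graph the maximum load is $O(\log n)$~\cite{BCNPP}. With $n\le m\le\mathrm{poly}(n)$ balls, its peak over a long enough polynomial window is $\Theta(\frac mn\log n)$~\cite{LS}. For general regular graphs the bound in~\cite{BCNPS} is $O(\sqrt t)$ after $t$ slots. Becchetti et al.\ conjectured that the maximum load stays logarithmic for a long period on every regular graph, and noted that the obstacle is already present on the ring~\cite[Section 4]{BCNPP}.

We show that the arrival theorem survives the loss of the product form. We carry out the transmissions of a slot one at a time, in an order that gives every transmission a parent in the previous slot. The state seen by a transmission then arises from the state seen by its parent through exactly one step of the original Markov chain. The arrival theorem follows by a maximum principle. It implies that each single queue is stochastically smaller than its counterpart in the Jackson network, and it gives the conjectured logarithmic load once the process has mixed.

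Section~\ref{sec:results} gives the model and the results. We prove the arrival theorem in Section~\ref{sec:arrival} and the queue bounds in Section~\ref{sec:queues}. Section~\ref{sec:rbb} treats regular graphs and Section~\ref{sec:conc} treats occupancy counts. Section~\ref{sec:concl} discusses algorithms and open questions.

\section{Main results}\label{sec:results}

\subsection{Our model: Unit-service networks}

A network has a set $V$ of $n$ \emph{nodes} and a finite set $S$ of \emph{sources}. It also has routing probabilities $P(x,v)\ge0$ for $x\in V\cup S$ and $v\in V$, with $\sum_vP(x,v)\le1$. Let $e_v\in\mathbb Z^V$ be the unit vector of node $v$, and put $e_s=0$ for a source $s$. Let $\xi_x$ be a random vector that equals $e_v$ with probability $P(x,v)$ and equals $0$ with the remaining probability.

For a vector $q$ of queue lengths, put $a_v(q)=\mathbf 1\{q(v)>0\}$. Let $B(q)$ consist of the sources and the non-empty nodes. The queues evolve by
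\begin{equation}\label{eq:step}
Q_{t+1}=Q_t+\sum_{x\in B(Q_t)}(\xi_{x,t}-e_x),
\end{equation}
where the $\xi_{x,t}$ are independent copies of the $\xi_x$. We write $K$ for the transition matrix of this chain and treat measures as row vectors. No symmetry of $P$ is assumed.

The network is \emph{open} if the restriction $P_V$ of $P$ to $V\times V$ has spectral radius less than one. Put $\lambda(v)=\sum_{s\in S}P(s,v)$ and $G=(I-P_V)^{-1}$. The vector of \emph{loads} is $\eta=\lambda G$. With the convention $\eta(s)=1$ for sources, it is the unique solution of
\begin{equation}\label{eq:traffic}
\eta(v)=\sum_{x\in V\cup S}\eta(x)P(x,v),\qquad v\in V.
\end{equation}
We call an open network \emph{stable} if $\eta(v)<1$ for every node and $\sum_vP(s,v)<1$ for every source. It then has a unique stationary distribution $\pi$, and $\pi(Q(v)>0)=\eta(v)$ (Lemma~\ref{lem:basic}).

The network is \emph{closed} if $S=\emptyset$ and $P$ is stochastic and irreducible. The number $m\ge1$ of packets is then constant. When the stationary distribution with $m$ packets is unique, we denote it by $\pi_m$ and put $\eta(v)=\pi_m(Q(v)>0)$.

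In the Data Collection Process~\cite{GBV}, $V$ is the set of non-sink vertices of a connected weighted graph and $P(u,v)=w_{uv}/\deg(u)$. Each vertex $v$ that generates data has its own source, which sends it a packet with probability $\beta J(v)$. Let $\psi$ vanish at the sink and solve the Laplacian system $\sum_vw_{uv}(\psi(u)-\psi(v))=J(u)$ for $u\in V$. Then $\eta(v)=\beta\deg(v)\psi(v)$. The network is stable exactly when $\beta$ is below the critical rate $\beta^*=1/\max_v(\deg(v)\psi(v))$.

\subsection{Packets in transit see the stationary distribution}

To say what a packet sees, we must order the transmissions within a slot.

\begin{definition}[Round-robin order]\label{def:rr}
Keep a list that contains every source and every non-empty node exactly once. A \emph{service} removes the head $x$ of the list and, if $x$ is a node, takes one packet out of its queue. The vector of queue lengths at this instant is the \emph{view} of the service. The service is completed by two steps, in this order.
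\begin{enumerate}
\item[(i)] If $x$ is a source, or its queue is still non-empty, append $x$ to the list.
\item[(ii)] Add a fresh copy of $\xi_x$ to the queues. If this puts a packet in an empty node, append that node to the list.
\end{enumerate}
A \emph{round} consists of the services of the entries that are on the list when the round begins.
\end{definition}

After each service the list again contains every source and every non-empty node exactly once. A round that begins in state $q$ serves each member of $B(q)$ once. So the queue lengths at the beginnings of rounds follow \eqref{eq:step}: the order does not alter the process. We call the pair (queue lengths, list) at the beginnings of rounds the \emph{ordered chain}.

\begin{theorem}[Arrival theorem]\label{thm:arrival}
Consider one of the following, with $\pi'$ as indicated:
\begin{enumerate}
\item[(a)] a stable open network, and $\pi'=\pi$;
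\item[(b)] a closed network with $m$ packets and $P(v,v)>0$ for all $v$, and $\pi'=\pi_{m-1}$.
\end{enumerate}
The ordered chain has a stationary distribution. Under any such distribution, for all $x\in V\cup S$ and all $q$,
\begin{equation}\label{eq:arrival}
\Pr[\,x\text{ is served in a given round, with view }q\,]=\eta(x)\,\pi'(q).
\end{equation}
\end{theorem}

Here $\pi_0$ is the point mass at the empty state. The destination of a packet is independent of its view, so the packets crossing any given link also see $\pi'$.

For an example, let two sources each feed node $1$ with probability $p\in(0,\frac12)$. Node $1$ sends every packet to node $2$, which sends it out of the network. Both loads are $2p$, but
\begin{equation}\label{eq:example}
\pi(0,0)=(1-2p)(1-p)^2>(1-2p)^2 .
\end{equation}
So $\pi$ is not a product. The order also matters: if node $2$ were always served before node $1$, packets leaving node $1$ would always find node $2$ empty.

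\subsection{A geometric bound on every queue}

The remaining results make no reference to the order. For an open network, stable or not, let $\theta$ be the least non-negative solution of $\theta=\min(1,\lambda+\theta P_V)$, the throughput equation of Goodman and Massey~\cite{GM}. It is obtained by iteration from $0$ and satisfies $\theta\le\eta$.

\begin{theorem}\label{thm:tail}
Let $u$ be a node and $k\ge0$ an integer.
\begin{enumerate}
\item[(a)] In a stable open network,
\[
\pi(Q(u)\ge k+1)\le\eta(u)\,\pi(Q(u)\ge k).
\]
Hence $\pi(Q(u)\ge k)\le\eta(u)^k$ and $\E_\pi Q(u)\le\eta(u)/(1-\eta(u))$.
\item[(b)] In any open network started empty, $\Pr[Q_t(u)\ge k]\le\theta(u)^k$ for all $t$.
\item[(c)] In a closed network with a unique stationary distribution, $\pi_m(Q(u)\ge k)\le\eta(u)^k$.
\end{enumerate}
\end{theorem}

Proposition~\ref{pro:sharp} shows that $\eta(u)^k$ cannot be replaced by any smaller function of the load. Part (b) applies above the critical rate too, where it bounds every unsaturated queue uniformly in time.

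\begin{corollary}\label{cor:buffer}
\begin{enumerate}
\item[(a)] Start the Data Collection Process empty, with $\beta=(1-\delta)\beta^*$ and $\delta\in(0,1)$. For $\epsilon\in(0,1)$, with probability at least $1-\epsilon$, all queues stay below $\delta^{-1}\ln(nT/\epsilon)$ at times $1,\dots,T$.
\item[(b)] Consider an open network in continuous time, with independent Poisson arrivals of rates $\lambda(v)$ and routing matrix $P_V$. Each node has one first-come-first-served server, and all service times equal one. If it starts empty, then $\Pr[Q_t(u)\ge k]\le\theta(u)^k$ for all real $t\ge0$.
\end{enumerate}
\end{corollary}

For equal service times, part (b) turns the comparison of means in~\cite{HW} into a stochastic comparison at each node.

\subsection{Logarithmic load on regular graphs}

Repeated balls-into-bins on a connected $d$-regular graph is the closed network with $P=A/d$. Here $A$ is the adjacency matrix, a symmetric $0$--$1$ matrix with row sums $d$. Loops are allowed but not required, and the graph may be bipartite.

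\begin{theorem}\label{thm:rbb}
On a connected regular graph with $n\ge3$ vertices and $m\ge2$ balls, the stationary distribution is unique, and for every vertex $u$,
\[
\pi_m(Q(u)\ge k)\le\Big(\frac{2m}{2m+n-2}\Big)^k .
\]
Let $\epsilon\in(0,1)$, $H\ge1$ and $t_0\ge2^{10}n^8m^4\ln(2mn^3/\epsilon)$. From any initial state, with probability at least $1-\epsilon$,
\[
\max_{t_0\le t<t_0+H}\ \max_{u}\,Q_t(u)<\Big(1+\frac{2m}{n-2}\Big)\ln\frac{2nH}{\epsilon}.
\]
\end{theorem}

For $m\ge n$, and $H$ and $1/\epsilon$ polynomial in $n$, this is $O(\frac mn\log n)$. It matches the lower bound of~\cite{LS} for the complete graph.

\subsection{Concentration of occupancy counts}

The solver of~\cite{GB} estimates $\eta(u)$ from the count $N_T=\sum_{t=0}^{T-1}a_u(Q_t)$.

\begin{theorem}\label{thm:conc}
Let a stable open network start from $\pi$, and put $g=G(u,u)$. For all $T\ge1$ and $\epsilon\in(0,1]$,
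\[
\Pr\big[\,|N_T-\eta(u)T|\ge\epsilon\,\eta(u)T\,\big]\le2\exp\Big(-\frac{\epsilon^2\eta(u)T}{16g}\Big).
\]
\end{theorem}

Neither the mixing time nor the distance from the critical rate appears in this bound.

\section{The arrival theorem}\label{sec:arrival}

We first collect some standard facts. We then derive a recursion for the views, which is the main step, and solve it.

\subsection{Monotonicity and stationary distributions}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If two copies of \eqref{eq:step} use the same routing variables and $Q_0\le Q_0'$ coordinatewise, then $Q_t\le Q_t'$ for all $t$.
\item[(b)] A stable open network has a unique stationary distribution $\pi$. Moreover $\pi(0)>0$ and $K(0,0)>0$.
\item[(c)] In a closed network with $P(v,v)>0$ for all $v$, the chain with any fixed number of packets is irreducible and aperiodic.
\item[(d)] Under any stationary distribution, the probabilities $\Pr[x\in B(Q)]$ solve \eqref{eq:traffic}.
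\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both $q(v)-a_v(q)$ and $a_v(q)$ are non-decreasing in $q$, and $\xi_{x,t}\ge0$.

(b) We use Loynes' construction~\cite{Loynes}. Index the routing variables by $t\in\mathbb Z$ and start the network empty at time $-r$. By (a), the state at time $t$ increases with $r$. Its limit $Q^\infty_t$, whose entries may be infinite, is a stationary ergodic sequence.

For the network started empty at time $0$, put $D_t(v)=\sum_{i<t}\Pr[Q_i(v)>0]$. Then $0\le\E Q_t=t\lambda-D_t(I-P_V)$. Multiplying by $G\ge0$ gives $D_t\le t\eta$. Since $\Pr[Q_i(v)>0]$ increases to $\Pr[Q_0^\infty(v)>0]$, this limit is at most $\eta(v)<1$. Queue increments are bounded, so the event $\{Q_t^\infty(v)=\infty\}$ does not depend on $t$. By ergodicity it has probability $0$ or $1$, hence $0$. So the law of $Q^\infty_0$ is a stationary distribution.

From any state there is a positive probability that the sources stay silent while all packets follow shortest routes out of the network. Thus $0$ is accessible from every state, which gives uniqueness and $\pi(0)>0$. Silence of the sources also gives $K(0,0)>0$.

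(c) With positive probability a chosen non-empty node uses a chosen positive entry of $P$ while all other non-empty nodes use their loops. So packets can be moved anywhere one at a time, and $K(q,q)>0$.

(d) By stationarity, $\E[\min(Q_1(v),r)-\min(Q_0(v),r)]=0$ for every $r$. Increments are bounded, so letting $r\to\infty$ gives $\E[Q_1(v)-Q_0(v)]=0$. This is \eqref{eq:traffic}.
\end{proof}

\subsection{A recursion for the views}

Start the ordered chain from any distribution, and put
\[
p_x^t(q)=\Pr[\,x\text{ is served in round }t,\text{ with view }q\,].
\]
Below, the product of a function of $q$ and a measure is taken pointwise.

\begin{lemma}\label{lem:rec}
For every node $v$, source $s$ and $t\ge0$,
\begin{equation}\label{eq:rec}
p_v^{t+1}=\Big[a_v\,p_v^t+(1-a_v)\sum_{x\in V\cup S}P(x,v)\,p_x^t\Big]K,
\qquad p_s^{t+1}=p_s^tK .
\end{equation}
\end{lemma}

\begin{proof}
Every entry served in round $t+1$ was appended by exactly one service of round $t$, which we call its \emph{parent}. A service has at most two children, one from step (i) and one from step (ii) of Definition~\ref{def:rr}.

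Condition on the whole history up to the instant at which a service of $x$ in round $t$ has view $q$. Just after step (i), the list contains each member of $B(q)$ exactly once and nothing else. If $x\in B(q)$, then $x$ is last. All routing choices from this point on, including that of the parent, are independent of the history.

\emph{The child from step (i).} It exists exactly when $x\in B(q)$, and it is a service of $x$. The entries ahead of it are those of $B(q)\setminus\{x\}$, since a node appended in the parent's step (ii) stands behind it. Between the two views, the queues therefore change as follows:
\begin{itemize}
\item the parent's step (ii) adds $\xi_x$;
\item each $y\in B(q)\setminus\{x\}$ is served once, which adds $\xi_y-e_y$;
\item the child takes out its own packet, which subtracts $e_x$.
\end{itemize}
So the child's view is $q+\sum_{y\in B(q)}(\xi_y-e_y)$ with independent $\xi_y$. Its law is $K(q,\cdot)$.

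\emph{The child from step (ii).} It is a service of $v$ exactly when $q(v)=0$ and the parent's packet goes to $v$. This has conditional probability $(1-a_v(q))P(x,v)$, and the case $v=x$ is included. On this event, the entries ahead of the child are those of $B(q)$. Between the two views:
\begin{itemize}
\item the parent's step (ii) adds $e_v$;
\item each $y\in B(q)$ is served once with a fresh routing choice, which adds $\xi_y-e_y$;
\item the child takes out its own packet, which subtracts $e_v$.
\end{itemize}
The first and last changes cancel, so the child's view again has law $K(q,\cdot)$.

Summing over the possible parents gives \eqref{eq:rec}. A source is only ever appended in step (i), which gives the second equation.
\end{proof}

\subsection{Solving the recursion}

\begin{proof}[Proof of Theorem~\ref{thm:arrival}]
Start the ordered chain with stationary queue lengths. There are finitely many lists, so its laws at successive times are tight. Any limit point of their time averages is stationary.

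Now fix any stationary distribution of the ordered chain. Its queue marginal is $\pi$ or $\pi_m$, by uniqueness. The measure $p_x=p_x^t$ does not depend on $t$. By Lemma~\ref{lem:basic}(d) its mass is $\eta(x)$, and \eqref{eq:traffic} holds in both cases. There is nothing to prove when $\eta(x)=0$. On $W=\{x:\eta(x)>0\}$ define
\[
r_x=\frac{p_x}{\eta(x)},\qquad P^*(v,x)=\frac{\eta(x)P(x,v)}{\eta(v)} .
\]
Each $r_x$ is a probability measure, and $\sum_{x\in W}P^*(v,x)=1$ for every node $v\in W$. Lemma~\ref{lem:rec} becomes
\begin{equation}\label{eq:norm}
r_v=\Big[a_v\,r_v+(1-a_v)\sum_{x\in W}P^*(v,x)\,r_x\Big]K,\qquad r_s=r_sK .
\end{equation}

Let $M(q)=\max_{x\in W}r_x(q)$. At each $q$, the bracket in \eqref{eq:norm} is a convex combination of the numbers $r_x(q)$. Hence $M\le MK$ pointwise. These two measures have the same finite mass, so $M=MK$. In the closed case, views contain $m-1$ packets. Uniqueness of the stationary distribution therefore gives $M=c\pi'$ with $c\ge1$ in both cases.

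If $c=1$, then $r_x\le\pi'$. Both are probability measures, so $r_x=\pi'$, which is \eqref{eq:arrival}.

Suppose that $c>1$. The measures $f_x=c\pi'-r_x$ are non-negative, have mass $c-1$, and also solve \eqref{eq:norm}. By the definition of $M$,
\begin{equation}\label{eq:min}
\min_{x\in W}f_x(q)=0\quad\text{for every }q.
\end{equation}

In case (a), $r_s=r_sK$ forces $r_s=\pi$. So $f_s(0)=(c-1)\pi(0)>0$ for every source. For a node $v\in W$, equation \eqref{eq:norm} gives
\[
f_v(0)\ge K(0,0)\sum_{x\in W}P^*(v,x)f_x(0).
\]
Every node of $W$ is reached from a source by a path of positive entries of $P$, and this path lies in $W$. Induction along the path gives $f_x(0)>0$ for all $x\in W$, contradicting \eqref{eq:min}.

In case (b), $P^*(v,v)=P(v,v)$, so \eqref{eq:norm} gives $f_v\ge P(v,v)\,f_vK$. Now $f_v\ne0$, and $K$ is irreducible on the states with $m-1$ packets. So every $f_v$ is positive at every such state, again contradicting \eqref{eq:min}.
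\end{proof}

\section{Bounding the queues}\label{sec:queues}

\subsection{An upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Suppose that a round begins with at least $k+1$ packets at $u$. Then $u$ is served in that round, and no packet leaves $u$ before this service. So its view has at least $k$ packets at $u$. In either setting of Theorem~\ref{thm:arrival} we obtain, in stationarity,
\begin{equation}\label{eq:ratio}
\Pr[Q(u)\ge k+1]\le\eta(u)\,\pi'(Q(u)\ge k).
\end{equation}
This proves (a).

For (b) we may assume that $\theta(u)<1$. Let $U=\{v\in V:\theta(v)<1\}$. Form a new network on $U$ by turning the nodes of $V\setminus U$ into sources and discarding the packets sent to them. With the same routing variables, its queues dominate the original queues on $U$, by the argument of Lemma~\ref{lem:basic}(a). On $U$ we have $\theta=\lambda+\theta P_V$, and off $U$ we have $\theta=1$. So the loads of the new network are the $\theta(v)$.

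Multiply the routing probabilities of all its sources by $1-\epsilon$. The result is a stable network with loads $(1-\epsilon)\theta(v)$. Started empty, it is dominated by its stationary version. By (a), its queue at $u$ at time $t$ is at least $k$ with probability at most $\theta(u)^k$. For fixed $t$ this probability is continuous in $\epsilon$, and we let $\epsilon\to0$.

For (c), first suppose that $P$ has positive diagonal. By Lemma~\ref{lem:basic}(a) and (c), $\pi_m$ stochastically dominates $\pi_{m-1}$. We may therefore replace $\pi'$ by $\pi_m$ in \eqref{eq:ratio} and iterate. For general $P$, apply this to $(1-\epsilon)P+\epsilon I$. The state space is finite, and every limit point of the stationary distributions as $\epsilon\to0$ is stationary for $P$. By uniqueness they converge to $\pi_m$, and the inequality passes to the limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:buffer}]
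In (a), $\theta(u)\le\eta(u)\le1-\delta\le e^{-\delta}$. Apply Theorem~\ref{thm:tail}(b) and a union bound over the $nT$ pairs $(u,t)$.

In (b), a node that is non-empty at time $r$ completes exactly one service in $(r,r+1]$, and a node that is empty completes none. So at the times $t-\lceil t\rceil,\dots,t-1,t$ the queues follow \eqref{eq:step} from the empty state, with Poisson batches in place of the sources. The first batches may have means smaller than $\lambda(v)$, and by monotonicity we may raise them to $\lambda(v)$. A Poisson batch at $v$ is the limit in total variation, as $j\to\infty$, of $j$ sources that each feed $v$ with probability $\lambda(v)/j$. The vector $\theta$ does not depend on $j$, so Theorem~\ref{thm:tail}(b) passes to the limit.
\end{proof}

\subsection{Sharpness}

Given a stable open network and $\epsilon\in(0,1)$, define a slower one by
\[
P_\epsilon(v,w)=(1-\epsilon)\mathbf 1\{v=w\}+\epsilon P(v,w),\qquad P_\epsilon(s,w)=\epsilon P(s,w).
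\]
It has the same loads and is stable. For the Data Collection Process, this amounts to adding self-loops and lowering $\beta$.

\begin{proposition}\label{pro:sharp}
As $\epsilon\to0$, the stationary distribution $\pi^\epsilon$ of the slower network satisfies $\pi^\epsilon(Q(u)\ge k)\to\eta(u)^k$ for all $u$ and $k$.
\end{proposition}

\begin{proof}
The family $(\pi^\epsilon)$ is tight by Theorem~\ref{thm:tail}(a). The transition matrix is $I+\epsilon\mathcal A+O(\epsilon^2)$, where the error is in total variation, uniformly over rows. Here $\mathcal A$ is the bounded generator of the Jackson network with arrival rates $\lambda$, unit service rates and routing $P_V$. So every limit point of $(\pi^\epsilon)$ is stationary for $\mathcal A$. By Jackson's theorem~\cite{Jackson}, the only such distribution is $\prod_v(1-\eta(v))\eta(v)^{q(v)}$.
\end{proof}

\section{Repeated balls-into-bins on regular graphs}\label{sec:rbb}

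To apply Theorem~\ref{thm:tail}(c) we need bounds on the load and on the mixing time. Throughout this section the hypotheses of Theorem~\ref{thm:rbb} hold. We write $L=I-P$, and $L^+$ for its pseudo-inverse. Both matrices are symmetric and positive semidefinite.

\subsection{The fraction of empty bins}

Los and Sauerwald~\cite{LS} relate the number of empty bins on the complete graph to a quadratic potential. We use the same idea with the quadratic form of $L^+$.

\begin{lemma}\label{lem:load}
Under any stationary distribution, $\eta=\Pr[Q(v)>0]$ does not depend on $v$, and $\eta\le2m/(2m+n-2)$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:basic}(d), because $P$ is symmetric and irreducible.

Write $a=(a_v(Q_0))_{v\in V}$. Then $Q_1=Q_0-La+\zeta$. Given $Q_0$, the vector $\zeta$ has mean zero and covariance $\sum_va_v\Sigma_v$, where $\Sigma_v$ is the covariance matrix of $\xi_v$. Stationarity of $\ip Q{L^+Q}$ gives
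\[
2\,\E\ip{Q_0}{L^+La}=\E\ip a{La}+\eta\,\mathrm{tr}\Big(L^+\sum_v\Sigma_v\Big).
\]
The matrix $L^+L$ is the orthogonal projection onto the vectors with sum zero, and $\ip{Q_0}a=m$. So the left side equals $2m(1-\eta)$. Also $\sum_v\Sigma_v=I-P^2=L(I+P)$, so the trace equals $n+\mathrm{tr}\,P-2\ge n-2$. Hence $2m(1-\eta)\ge\eta(n-2)$.
\end{proof}

\subsection{Rate of convergence}

As in the coupling of~\cite{GBV}, we give the lowest priority to the packet in which two copies of the chain differ.

\begin{lemma}\label{lem:mix}
For any two states $q',q''$ with $m$ balls,
\[
\|K^t(q',\cdot)-K^t(q'',\cdot)\|_{TV}\le mn^3\exp\Big(-\frac t{2^{10}n^8m^4}\Big).
\]
\end{lemma}

\begin{proof}
Any two states are joined by at most $m$ relocations of one ball. So it suffices to prove the bound without the factor $m$ for $q'=q+e_x$ and $q''=q+e_y$.

Run the chain $R_t$ with $m-1\ge1$ balls from $q$. Add an extra ball that takes an independent random walk step in slot $t$ exactly when its vertex is empty in $R_t$. Together they form a copy of the chain with $m$ balls. Given the whole trajectory of $R$, let $\nu_t$ be the difference between the laws of the extra ball at time $t$ when started from $x$ and from $y$. The distance to be bounded is at most $\frac12\E\|\nu_t\|_1$. We have
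\[
\nu_{t+1}=\nu_t-L\varphi_t,\qquad\text{where }\varphi_t(v)=\nu_t(v)\mathbf 1\{R_t(v)=0\}.
\]

\emph{An energy.} Put $\mathcal E_t=\ip{\nu_t}{L^+\nu_t}$. For a vector $f$ with sum zero, the Cauchy--Schwarz inequality along a path gives
\[
\|f\|_\infty^2\le(\max f-\min f)^2\le nd\,\ip f{Lf}.
\]
Since $d\le n$, the non-zero eigenvalues of $L$ lie in $[n^{-3},2]$. As $\nu_t$ has sum zero,
\begin{equation}\label{eq:energy}
\frac{\|\nu_t\|_1^2}{2n}\le\mathcal E_t\le n^4\|\nu_t\|_\infty^2 .
\end{equation}
Using $\ip{\nu_t}{\varphi_t}=\ip{\varphi_t}{\varphi_t}$, we find
\[
\mathcal E_t-\mathcal E_{t+1}=\ip{\varphi_t}{(I+P)\varphi_t}\ge\frac1d\sum_{\{v,w\}}\big(\varphi_t(v)+\varphi_t(w)\big)^2,
\]
where the sum is over the edges that are not loops. Some vertex is occupied in $R_t$, and $\varphi_t$ vanishes there. The Cauchy--Schwarz inequality along a path from that vertex gives
\begin{equation}\label{eq:diss}
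\|\varphi_t\|_\infty^2\le n^2(\mathcal E_t-\mathcal E_{t+1}).
\end{equation}

\emph{Good windows.} Let $T=8nm^2$. Call $[t,t+T)$ \emph{good} if every vertex $v$ is empty in $R_r$ at some time $r$ in this window. For such $v$ and $r$,
\[
\nu_t(v)=\varphi_r(v)+\sum_{i=t}^{r-1}(L\varphi_i)(v).
\]
So in a good window $\|\nu_t\|_\infty\le2\sum_{i=t}^{t+T-1}\|\varphi_i\|_\infty$. With \eqref{eq:energy} and \eqref{eq:diss}, this gives
\[
\mathcal E_t\le4Tn^6(\mathcal E_t-\mathcal E_{t+T}).
\]

While $R_i(v)>0$, its next increment has conditional mean at most zero, and equals $-1$ with probability at least $(1-1/d)^d\ge\frac14$. Here $d\ge2$, because the graph is connected and $n\ge3$. Thus $(m-R_i(v))^2$, which lies in $[0,m^2]$, gains at least $\frac14$ in conditional expectation in each such slot. By optional stopping, from any state, $v$ empties in expected time at most $4m^2$. By Markov's inequality and a union bound, each window is good with conditional probability at least $\frac12$, given the past.

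\emph{Conclusion.} The energy never increases, and $\mathcal E_0\le n^4$. Hence
\[
\E\,\mathcal E_t\le n^4\Big(1-\frac1{8Tn^6}\Big)^{\lfloor t/T\rfloor}.
\]
By \eqref{eq:energy},
\[
\tfrac12\E\|\nu_t\|_1\le\tfrac12\sqrt{2n\,\E\,\mathcal E_t}\le n^3\exp\Big(-\frac t{16T^2n^6}\Big),
\]
and $16T^2n^6=2^{10}n^8m^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rbb}]
Lemma~\ref{lem:mix} gives uniqueness. The stationary tail bound then follows from Theorem~\ref{thm:tail}(c) and Lemma~\ref{lem:load}.

Put $b=1+2m/(n-2)$, so that $2m/(2m+n-2)=1-1/b\le e^{-1/b}$. By a union bound, a stationary copy of the chain has a load of at least $b\ln(2nH/\epsilon)$ during $H$ given slots with probability at most $\epsilon/2$. By Lemma~\ref{lem:mix}, our chain can be coupled to agree with a stationary copy from time $t_0$ on, except with probability $\epsilon/2$.
\end{proof}

\section{Concentration of occupancy counts}\label{sec:conc}

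We return to the proof of Lemma~\ref{lem:rec} and carry a weight from parent to child.

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Run the ordered chain in stationarity from round $0$. Fix $\gamma$ with $|\gamma|\le1/(2g)$, and put $z=1+\gamma$. Note that $g\ge1$. For a given service, let $C$ be the number of services of $u$ that strictly precede it. Define
\[
\tilde p_x^{\,t}(q)=\E\big[z^C\,\mathbf 1\{x\text{ is served in round }t,\text{ with view }q\}\big],\qquad Z_t=\E z^{N_t}.
\]
A service of $u$ in round $t$ has $C=N_t$. Therefore
\begin{equation}\label{eq:Z}
Z_{t+1}-Z_t=\gamma\sum_q\tilde p_u^{\,t}(q).
\end{equation}

Consider a parent at $x$ with view $q$, and count the services from the parent (included) to the child (excluded). For the child from step (i), there is one for each member of $B(q)$, so $C$ increases by $a_u(q)$. For the child from step (ii), there is the parent and one for each member of $B(q)$, so $C$ increases by $a_u(q)+\mathbf 1\{x=u\}$. The proof of Lemma~\ref{lem:rec} now shows that $\tilde p$ satisfies \eqref{eq:rec}, with $K$ and $P$ replaced by
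\[
\tilde K(q,\cdot)=z^{a_u(q)}K(q,\cdot),\qquad\tilde P(x,v)=z^{\mathbf 1\{x=u\}}P(x,v).
\]

We compare $\tilde p$ with an explicit solution of this recursion. Put $h(s)=1$ for sources, and
\[
h(v)=\eta(v)+\frac{\gamma\,\eta(u)}{1-\gamma(g-1)}\,(G-I)(u,v),\qquad v\in V.
\]
Then $h(u)=\eta(u)/(1-\gamma(g-1))$. From \eqref{eq:traffic} and $G-I=(G-I)P_V+P_V$ we get $h(v)=\sum_xh(x)\tilde P(x,v)$. Hence the measures $z\,h(x)\,\pi\tilde K^t$ solve the modified recursion. The mass of $\pi\tilde K^t$ is $Z_t$.

In round $0$ we have $C\in\{0,1\}$. If $\gamma\ge0$, then $h\ge\eta$, and Theorem~\ref{thm:arrival} gives
\[
\tilde p_x^{\,0}\le z\,\eta(x)\pi\le z\,h(x)\pi.
\]
If $\gamma\le0$, all these inequalities are reversed. The recursion is linear with non-negative coefficients, so in both cases $\gamma\,\tilde p_u^{\,t}\le\gamma z\,h(u)\,\pi\tilde K^t$ for all $t$. By \eqref{eq:Z}, $Z_{t+1}\le(1+\gamma zh(u))Z_t$. Moreover,
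\[
\gamma zh(u)=\eta(u)\Big(\gamma+\frac{g\gamma^2}{1-\gamma(g-1)}\Big)\le\eta(u)(\gamma+2g\gamma^2).
\]
Therefore
\[
\E(1+\gamma)^{N_T}\le\exp\big(\eta(u)T(\gamma+2g\gamma^2)\big).
\]

Apply Markov's inequality, with $\gamma>0$ for the upper tail and $\gamma<0$ for the lower tail. Since $\ln(1+\gamma)\ge\gamma-\gamma^2$ for $|\gamma|\le\frac12$, each tail has probability at most $\exp(\eta(u)T(-\epsilon|\gamma|+4g\gamma^2))$. Take $|\gamma|=\epsilon/(8g)$.
\end{proof}

\section{Consequences for algorithms and some open directions}\label{sec:concl}

Two resources of a queue-based Laplacian solver can now be bounded on every weighted graph. The first is memory. By Corollary~\ref{cor:buffer}(a), at rate $(1-\delta)\beta^*$, buffers for $O(\delta^{-1}\log n)$ packets suffice with high probability for a run of polynomial length from the empty state.

The second is the sampling time after stationarity has been reached. In the Data Collection Process, $g=\deg(u)R_{\mathrm{eff}}$, where $R_{\mathrm{eff}}$ is the effective resistance between $u$ and the sink. Suppose that only $u$ generates data, with $J(u)=1$. Then $\psi(u)=R_{\mathrm{eff}}$, so $\eta(u)/g=\beta$. By Theorem~\ref{thm:conc}, for every $\beta\in(0,\beta^*)$, the estimate $N_T/(\beta T\deg(u))$ is within a factor $1\pm\epsilon$ of $R_{\mathrm{eff}}$ with probability at least $1-2e^{-\epsilon^2\beta T/16}$.

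Two questions remain open. The burn-in time in Theorem~\ref{thm:rbb} is a crude polynomial, and we have not bounded the load before it ends. In particular, we have not proved that the load is logarithmic from the very first slot when every vertex starts with one ball. Also, Theorem~\ref{thm:tail} concerns one queue at a time. It does not extend to stochastic domination of the whole vector by the Jackson product measure: by \eqref{eq:example}, both queues in that example are non-empty with probability greater than $\eta(1)\eta(2)$. It would be useful to know which joint tail bounds hold uniformly in the size of the network.

\end{document}
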